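# The Entropy of Determinantal Batches via Pairwise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are used in batch Bayesian optimization to make the points of a batch repel each other. The entropy of the DPP measures how far a batch is from independent draws, and it enters the regret analysis of DPP sampling. However, it is a sum over exponentially many batches, and the marginals locate it only within an additive error of $k$, the batch size. In this paper, we ask whether a determinantal batch can be much more dependent than its pairs reveal. We show that its relative entropy from independent sampling lies between $(\Theta-1)/32$ and $C\Theta\log(ek/\Theta)$, where $\Theta\in[1,k]$ is an explicit sum over pairs and $C$ is an absolute constant. Both bounds are attained up to constants, and a corresponding result holds for every strongly Rayleigh measure. For Gaussian process batches with a fixed noise level, we remove the logarithm. As consequences, a large Matérn batch on the $d$-dimensional torus becomes indistinguishable from a uniform one exactly when $\nu>d/4$, and for the RBF kernel so does an entire adaptive run.

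## 1 Introduction

When an expensive function can be evaluated at many points in parallel, it is wasteful to choose points that carry the same information. Kathuria, Deshpande and Kohli [1] proposed to avoid this by sampling each batch from a DPP built from the posterior kernel of a Gaussian process (GP). Their analysis of this rule, DPP-SAMPLE, leads to the entropy of the DPP, which they leave unevaluated.

This entropy has a direct meaning. A DPP favors some individual points over others, and it also makes the points repel. Independent sampling from the same marginal reproduces the first effect. The entropy that the DPP loses relative to that sampler therefore measures the total repulsion in the batch.

Repulsion between two points is easy to compute, but for general distributions it says very little, since pairwise independent variables can be highly dependent. Determinants look like a natural place for this to happen, as $k$ vectors can be nearly orthogonal in pairs and still be linearly dependent. This leads to our question: *can a determinantal batch be much more dependent than its pairs reveal?*

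### 1.1 Our Contributions

We show that it can be more dependent by a logarithmic factor and no more. Let $\Theta$ be the sum of the squared normalized pair correlations, defined in (1). For every kernel and every batch size $k$, the lost entropy is at least $(\Theta-1)/32$ and at most $C\Theta\log(ek/\Theta)$ [Theorem 3.2]. Neither bound can be improved beyond constants. The proof uses only the stability of the generating polynomial, so it applies to all strongly Rayleigh measures [Theorem 3.1].

For the kernels of DPP-SAMPLE, observation noise removes the logarithm, and the lost entropy can be read from a single smoothed kernel matrix [Theorem 3.3]. Finally, we bound the divergence between a whole run of DPP-SAMPLE and a run that ignores the determinant [Theorem 3.4]. We conclude with extremal examples and with the Matérn and RBF kernels.

### 1.2 Related Work

DPP-SAMPLE is a randomized version of the UCB-PE algorithm of Contal *et al.* [2]. Nava *et al.* [4] combined its kernel with Thompson sampling, and observed that the entropy bound in [1] cannot improve on the bound for UCB-PE. We do not use that bound. Dereziński *et al.* [7] decomposed regularized DPPs of random size into a low-rank DPP and an independent sample.

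The best general entropy estimate we know of is that of Anari, Oveis Gharan and Vinzant [5]. It holds for all measures with a log-concave generating polynomial, and it determines the entropy from the marginals within an additive $k$. For strongly Rayleigh measures, we replace $k$ by $O(\Theta\log(ek/\Theta))$, which can be as small as $O(\log k)$ for a batch of fixed size. Anari *et al.* [6] showed that roughly the first $\sqrt k$ points of a determinantal sample are close to independent, whereas our bounds concern all $k$ points. Han and Niles-Weed [8] proved approximate independence for a different family, permutation mixtures.

Revealing a sample in random order to estimate its entropy goes back to Radhakrishnan's proof of Brégman's theorem [9]. The continuous-time version we use is the negative-fields localization of Chen and Eldan [10]. To it we add a freezing rule and a potential showing that pair correlations do not build up along the process. First-moment relatives of our Lemma 6.4 appear in [7, 11].

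## 2 Preliminaries

### 2.1 Gaussian Process Bandit Optimization

The domain $\mathcal X$ is finite. The GP prior is centered with variance at most 1, and observations have Gaussian noise of variance $\sigma^2$. We put $s=\sigma^{-2}$. Let $\gamma_N$ be the largest information gain $\frac12\log\det(I+\sigma^{-2}K)$ over prior kernel matrices $K$ of $N$ points, with repetitions allowed [3].

In round $t$, DPP-SAMPLE chooses one point by an acquisition function and forms a relevance region $\mathcal R_t$. It draws the other $k=B-1$ points from the $k$-DPP on $\mathcal R_t$ with kernel $I+M$, where $M$ is $\sigma^{-2}$ times the posterior covariance after the first point. We only use that the first point and the region are determined by the past, and that $\mathcal R_1=\mathcal X$.

For an $n\times n$ matrix $M\succeq0$, define
$$\bar M=M\Big(I+\frac knM\Big)^{-1},\qquad \bar\tau=\frac1n\operatorname{tr}\bar M,\qquad \Xi=\frac{k^2}{n^2}\sum_{x,y}\bar M_{xy}^4 .$$
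Thus $\bar M$ is the posterior covariance, in units of the noise, after spreading $k$ observations evenly over the $n$ candidates.

### 2.2 Determinantal Point Processes

The $k$-DPP with kernel $L\succeq0$ picks a $k$-subset $S$ with probability proportional to $\det L_S$. More generally, a random set $S\subseteq\mathcal X$ is *strongly Rayleigh* if $g(\zeta)=\mathbb E\prod_{x\in S}\zeta_x$ has no zero with all $\operatorname{Im}\zeta_x>0$. When $|S|=k$, we list $S$ in uniformly random order as $x_1,\dots,x_k$ and put $Y_j=\{x_1,\dots,x_j\}$. We use the following known facts.

- **(P1)** DPPs and $k$-DPPs are strongly Rayleigh. The class is closed under differentiating $g$, rescaling its variables by positive numbers, independent thinning and complementation. Every member is the intersection with $\mathcal X$ of a strongly Rayleigh set of fixed size on a larger ground set [12, 17].
- **(P2)** We have $\partial_xg\,\partial_yg\ge g\,\partial_x\partial_yg$ on all of $\mathbb R^{\mathcal X}$ [13]. In particular, conditioning on the presence of some points can only lower the inclusion probabilities of the others.
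- **(P3)** If $|S|$ is fixed, then $\log g$ is concave on the connected component of $\{g>0\}$ containing $\mathbf 1$ [14].
- **(P4)** If $|S|$ is fixed, then $\operatorname{Ent}f(Y_j)\le j\,\mathbb E\operatorname{Ent}[f(Y_j)\mid Y_{j-1}]$ for $f\ge0$, where $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$ [15, Lemma 11]. By linearization, the same holds for the variance.
- **(P5)** If $L=\sum_i\lambda_iu_iu_i^\top$ is an eigendecomposition, the $k$-DPP is a mixture of the projection DPPs onto $\operatorname{span}\{u_i:i\in\mathcal I\}$, $|\mathcal I|=k$, with weights proportional to $\prod_{i\in\mathcal I}\lambda_i$ [16].

Let $\rho_x=\Pr(x\in S)$ and $k=\sum_x\rho_x$, discarding points with $\rho_x=0$. Define
$$c_{xy}=\rho_x\rho_y-\mathbf 1_{x\ne y}\Pr(x,y\in S),\qquad \Theta=\sum_{x,y}\frac{c_{xy}^2}{\rho_x\rho_y}.\tag{1}$$
For a DPP with marginal kernel $K$, we have $c_{xy}=|K_{xy}|^2$. Lemma 6.1 shows that $\Theta\le k$.

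Let $H(S)$ be the Shannon entropy, and let $\operatorname{Poi}(\rho)$ be the Poisson process with intensity $\rho$. The *entropy deficit* is
$$D=\mathrm{KL}(S\,\|\operatorname{Poi}(\rho))=\sum_x\rho_x\log(e/\rho_x)-H(S).$$
For fixed size, it is more natural to compare with $k$ independent draws from $p=\rho/k$:
$$D_k=\mathrm{KL}\big((x_1,\dots,x_k)\,\|\,p^{\otimes k}\big)=kH(p)-\log k!-H(S)=D-\log\frac{k!\,e^k}{k^k}.\tag{2}$$
Throughout, $C$ denotes an absolute constant, while $c_s,C_s>0$ depend only on $s$.

## 3 Main Results

We first estimate the entropy of an arbitrary strongly Rayleigh measure. We then sharpen the estimate for the kernels of DPP-SAMPLE, and finally pass from one batch to a whole run.

### 3.1 Entropy via Pairwise Correlations

**Theorem 3.1.** *Every strongly Rayleigh set with expected size $k>0$ satisfies*
$$\frac{\Theta}{12}\le D\le C\,\Theta\log\frac{ek}{\Theta}.$$

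*Proof.* See Appendix 6.1. ∎

The proof reveals the points one at a time. While the number of unrevealed points halves, the entropy lost is governed by the pair correlations among them. We show that, after a set of expected mass $O(\Theta)$ is put aside, these correlations stay of order $\Theta$. After $O(\log(ek/\Theta))$ halvings only about $\Theta$ points remain.

**Theorem 3.2.** *Every $k$-DPP with $k\ge2$, and more generally every strongly Rayleigh set of fixed size $k\ge2$, satisfies*
$$\frac{\Theta-1}{32}\le D_k\le C\,\Theta\log\frac{ek}{\Theta}.$$
*Moreover, $(\Theta-1)/4\le(k-1)^2I(x_1;x_2)\le\Theta-1$, where $I(\cdot\,;\cdot)$ is mutual information.*

*Proof.* See Appendix 6.2. ∎

For $k$-DPPs, $\rho$ and $\Theta$ are computable in polynomial time. By (2), the quantity that each round contributes to the proof of [1, Theorem 3.4] is
$$k\log|\mathcal X|-H(S)=\log k!+k\,\mathrm{KL}(p\,\|\,\mathrm{uniform})+D_k,$$
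and Theorem 3.2 estimates the only term on the right that is not explicit.

The theorem also gives an exact criterion. The entropy lost per point tends to zero if and only if $\Theta=o(k)$. For instance, if $\rho_x\le\varepsilon$ and $c_{xy}\le\varepsilon\rho_x\rho_y$ for all $x\ne y$, then $\Theta\le2\varepsilon k$ and the loss per point is $O(\varepsilon\log(e/\varepsilon))$.

### 3.2 Batches with Observation Noise

The identity in the kernel $I+M$ prevents any candidate from being ruled out by other points. This removes the logarithm.

**Theorem 3.3.** *Let $M\succeq0$ be $n\times n$ with diagonal entries at most $s$, and let $2\le k\le n/2$. The $k$-DPP with kernel $I+M$ satisfies*
$$c_s\,\Xi-\bar\tau-\frac kn\le D_k\le C_s\Big(\Xi+\frac{k^2}n\Big).$$
*If $\Xi\to\infty$ with $s$ fixed, the total variation distance between the ordered batch and $p^{\otimes k}$ tends to 1.*

*Proof.* See Appendix 6.3. ∎

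The term $k^2/n$ accounts for repeated points among independent draws, and it vanishes as the discretization is refined.

### 3.3 DPP Sampling and Random Search

Let RANDOM be the algorithm obtained from DPP-SAMPLE by replacing the DPP with a uniformly random $k$-subset of $\mathcal R_t$. If $|\mathcal R_t|<k$, both algorithms follow the same arbitrary rule. Let $\tau_*=\max_x\bar M_{xx}$, where $M$ is $\sigma^{-2}$ times the prior kernel matrix on $\mathcal X$.

**Theorem 3.4.** *Let $B\ge3$ and $|\mathcal X|\ge2B$. For any objective function, the laws of all queries and observations in $T$ rounds satisfy*
$$\mathrm{KL}(\text{DPP-SAMPLE}\,\|\,\text{RANDOM})\le C_s\,\tau_*\,\gamma_{TB}\log|\mathcal X|.$$

*Proof.* See Appendix 6.4. ∎

No assumption is made on the shape of the relevance regions.

## 4 Examples

We first show that both sides of Theorem 3.2 are needed. For $L=I$ and $n\ge2k$, we have $\Theta-1=(k-1)^2/(n-1)$ and
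$$D_k=-\sum_{j<k}\log(1-j/n)\le2(\Theta-1).$$

For the upper bound, let $k=br$ with $b\ge2$. Take $b$ orthogonal blocks, each indexed by $\{\pm1\}^r$ and carrying the rank-$r$ projection kernel $2^{-r}\langle x,y\rangle$. Then $\Theta=b(3-2/r)$. The DPP puts exactly $r$ points in each block, so $D_k$ is at least the negative log-probability of this event under $p^{\otimes k}$. By Stirling's formula,
$$D_k\ge\tfrac b2\log(2\pi r)-\tfrac12\log(2\pi k)-\tfrac1{12k},$$
which has order $\Theta\log(ek/\Theta)$.

The same argument gives a consequence for random matrices. Let $u,u'$ be independent copies of a finitely supported random unit vector in $\mathbb R^k$, with $\mathbb Euu^\top=I/k$ and $\mathbb E\langle u,u'\rangle^4\le a/k^2$. The projection DPP with kernel $k\sqrt{\Pr(u)\Pr(u')}\,\langle u,u'\rangle$ has $\Theta\le a$ and is supported on bases. Hence $k$ independent copies of $u$ form a basis with probability at least $e^{-D_k}\ge(ek)^{-Ca}$. Without the fourth-moment condition this probability can be as small as $k!/k^k$.

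We now turn to standard GP kernels. In the next two results, the dimension, the kernel and the noise level are fixed.

**Corollary 4.1.** *Consider a stationary kernel on the $d$-dimensional torus whose Fourier coefficients have order $(1+|\omega|)^{-2\nu-d}$, $\nu>0$, such as the periodic Matérn kernel. On a regular grid of $n\ge k^3$ points, draw a $k$-DPP with kernel $I+M$, where $M$ is $\sigma^{-2}$ times the prior kernel matrix. As $k\to\infty$, its divergence from $k$ independent uniform points tends to zero if and only if $\nu>d/4$. For $\nu\le d/4$ the divergence has order $k^{(d-4\nu)/(2\nu+d)}$, and for $\nu<d/4$ the total variation distance tends to 1.*

**Corollary 4.2.** *For the RBF kernel on a regular grid in $[0,1]^d$ with $|\mathcal X|\ge2B$, the squared total variation distance between $T$ rounds of DPP-SAMPLE and of RANDOM is*
$$O\left(\frac{(\log B)^{2d}\,(\log TB)^{d+1}\log|\mathcal X|}{B}\right).$$

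Both corollaries are proved in Appendix 6.5. When $T$ and $|\mathcal X|$ are polynomial in $B$, the second shows that the regret distributions of the two algorithms merge as $B\to\infty$. This is an asymptotic statement, and it says nothing about the batch sizes 5 and 10 tested in [1].

## 5 Conclusion

We have shown that pair correlations determine the entropy deficit of a DPP, and of any strongly Rayleigh measure, up to a logarithmic factor that cannot be removed in general. With a fixed noise level the logarithm disappears, and the repulsion in a batch is measured by the fourth powers of a smoothed kernel. For large batches and the RBF kernel, DPP-SAMPLE behaves like uniform sampling on its relevance region. We have not optimized the constants, and we leave open whether a richer function of the pair correlations determines the deficit up to an absolute constant.

## 6 APPENDIX

We write $\varphi(r)=r\log r-r+1$. We use that $\varphi(r)\le(r-1)^2$, and that $\varphi(r)\ge(r-1)^2/(2b)$ on $[0,b]$ for $b\ge1$.

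### 6.1 Entropy of Strongly Rayleigh Measures

Note that $\rho_x=\partial_x\log g(\mathbf 1)$ and $c_{xy}=-\partial_x\partial_y\log g(\mathbf 1)$. Put $\kappa_{xyz}=\partial_x\partial_y\partial_z\log g(\mathbf 1)$. Write $\kappa_z$ for the matrix $(\kappa_{xyz})_{x,y}$ and $c_z$ for the vector $(c_{xz})_x$. Since $g$ is affine in each variable, $c_{zz}=\rho_z^2$ and $\kappa_{xzz}=2\rho_zc_{xz}$.

**Lemma 6.1.** *For a strongly Rayleigh set, any $z$ with $\rho_z>0$ and any $\mathcal A\subseteq\mathcal X$:*

*(a) $0\le c_{xy}\le\rho_x\rho_y$ and $\kappa_{xyz}^2\le4c_{xy}c_{xz}c_{yz}$.*

*(b) $2c_zc_z^\top/\rho_z\preceq\kappa_z\preceq2\operatorname{diag}(c_z)$.*

*(c) $\sum_{y\in\mathcal A}c_{xy}\le\rho_x$ and $\sum_{y\in\mathcal A}\kappa_y\preceq2c$. In particular, $c\succeq0$.*

*Proof.* By (P1) we may assume that $|S|$ is fixed. Differentiating the identity $g(\zeta+te_z)=g(\zeta)(1+t\,\partial_z\log g(\zeta))$ gives
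$$-\nabla^2\log|g|\,(\mathbf 1+te_z)=c-\mu\kappa_z+\mu^2c_zc_z^\top,\qquad\mu=\frac t{1+t\rho_z}.$$
By (P2) and continuity, every entry is nonnegative for all real $\mu$. Taking $\mu=0$, and then the discriminant, proves (a). The bound $c_{xy}\le\rho_x\rho_y$ is immediate from (1).

As $t$ ranges over $(-1/\rho_z,0]$, $\mu$ ranges over $(-\infty,0]$, and the matrix is positive semidefinite by (P3). Letting $\mu\to-\infty$ shows that $\kappa_z$ is positive semidefinite on $c_z^\perp$. The matrix $\kappa_z-2c_zc_z^\top/\rho_z$ has the same quadratic form on $c_z^\perp$, and it annihilates $e_z\notin c_z^\perp$. This proves the lower bound in (b).

For the upper bound, let $\kappa^*$ be the corresponding array for the complement of $S$, whose generating polynomial is $g(1/\zeta)\prod_x\zeta_x$. For $x,y\ne z$,
$$\kappa^*_{xyz}=2\cdot\mathbf 1_{x=y}\,c_{xz}-\kappa_{xyz},\qquad\kappa^*_{xzz}=2(1-\rho_z)c_{xz},\qquad\kappa^*_{zzz}=2(1-\rho_z)^3 .$$
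If $\rho_z<1$, multiplying row and column $z$ of $\kappa_z^*\succeq0$ by $-\rho_z/(1-\rho_z)$ gives exactly $2\operatorname{diag}(c_z)-\kappa_z$. If $\rho_z=1$, that matrix is zero.

Finally, homogeneity gives $\sum_yc_{xy}=\rho_x$ and $\sum_y\kappa_y=2c$. The summands are nonnegative and positive semidefinite respectively, which proves (c). ∎

We now define the revealing process. By thinning $S$ slightly and then thinning its complement, we may assume that every subset has positive probability. This is harmless because $D$, $\Theta$ and $k$ are continuous in the law.

Give each point of $S$ an independent exponential clock of rate 1. At time $u$ we watch a set $\mathcal A$ of *active* sites, initially $\mathcal X$, and see every clock that rings there. Depending on what has been seen, we may *freeze* a site, after which it is never watched again.

Let $t_x=e^{-a}$, where $a$ is the time for which $x$ has been watched, and let $Y$ be the set of points seen so far. Given the history, $S\setminus Y$ has generating polynomial proportional to $(\prod_{y\in Y}\partial_y)g$ evaluated at $(t_x\zeta_x)_x$. It is therefore strongly Rayleigh. Denote its arrays by $\rho^u,c^u,\kappa^u$, and put
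$$\eta_x=t_x\rho_x,\qquad r_x=\frac{\rho_x^u}{\eta_x},\qquad A_{xy}=\frac{c^u_{xy}}{\eta_x\eta_y},\qquad N_{xyz}=\frac{\kappa^u_{xyz}}{\eta_x\eta_y\eta_z}.$$
We abbreviate $\sum_{x\in\mathcal A}\eta_xh(x)$ by $\int h\,dx$. Between rings, $\dot\eta_x=-\eta_x$ at active sites, and the chain rule gives, at all sites,
$$\dot r_x=\int A_{xz}\,dz,\qquad\dot A_{xy}=\int N_{xyz}\,dz .\tag{3}$$
An active site $z$ rings at rate $\eta_zr_z$. Since $\log\partial_zg=\log g+\log(\partial_z\log g)$, a ring at $z$ causes the jumps
$$r_x\to r_x-\frac{A_{xz}}{r_z},\qquad A_{xy}\to A'=A_{xy}-2F+J,\quad\text{where } F=\frac{N_{xyz}}{2r_z},\ \ J=\frac{A_{xz}A_{yz}}{r_z^2}.\tag{4}$$
Thus every $r_x$, frozen or not, is a martingale that starts at 1 and only jumps downwards. By Lemma 6.1(c), $\dot r_x\le r_x$, so $r_x\le e^u$.

**Lemma 6.2.** *For any freezing rule and any $U\ge0$,*
$$0\le D-\mathbb E\int_0^U\!\!\int\varphi(r_x)\,dx\,du\le\mathbb E\sum_{x\in\mathcal X}\eta_x\,(r_x\log r_x+1)\Big|_{u=U}.$$

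*Proof.* Run the same procedure on $\operatorname{Poi}(\rho)$. There an active site rings at rate $\eta_z$, and given the history the unseen points form $\operatorname{Poi}(\eta)$. The history and the unseen points together determine the configuration, and the clocks have the same conditional law in both models. So their joint divergence is $D$.

By the likelihood formula for counting processes, the divergence between the histories is the subtracted term. By the chain rule, the remainder is the expected divergence of the conditional law of $S\setminus Y$ from $\operatorname{Poi}(\eta)$. This equals $\sum_x\eta_x\varphi(r_x)$ plus the entropy deficit of that conditional law.

A strongly Rayleigh set satisfies $\Pr(S=S')\le\prod_{x\in S'}\rho_x$ by (P2). Hence $H(S)\ge\sum_x\rho_x\log(1/\rho_x)$, and its deficit is at most its expected size. For $S\setminus Y$ that size is $\sum_x\eta_xr_x$, which gives the claim. ∎

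We now specify the freezing rule. Let $\theta_x=\int A_{xy}^2\,dy$. Give each active site a weight $w_x$, with $w_x=1$ initially and $\dot w_x=-\lambda\theta_x$, for an absolute constant $\lambda$ chosen below. Freeze $x$ as soon as $r_x\notin(1/2,2)$ or $w_x\le1/2$. Define
$$\Phi=\iint w_xw_yA_{xy}^2,\qquad\Psi=\iint A_{xy}^3,\qquad V=\int\theta_x^2,$$
$$W=\int(r_x-1)^2,\qquad R=\int\big[(r_x-1)^4+(1-w_x)^2\big].$$
Let $\mathcal L$ denote the expected rate of change with $\mathcal A$ held fixed. Freezing, which is carried out after any jump, can only decrease $\Phi$, $\Psi$, $W$ and $R$.

**Lemma 6.3.** *There are an absolute constant $C_1$, and a constant $C_2$ depending only on $\lambda$, such that*
$$\mathcal L\Phi\le8\Psi-\lambda V,\qquad\mathcal L\Psi\le-2\Psi+C_1V,\qquad\mathcal LW\le-W+8\Phi,\qquad\mathcal LR\le C_2(V+\Psi).$$

*Proof.* Write $A=A_{xy}$. By (3) and (4), for a smooth function $f$,
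$$\mathcal Lf(A)=\int r_z\big[f(A')-f(A)+2Ff'(A)\big]\,dz .$$

*The bound for $\Phi$.* The decay of $\eta_x\eta_y$ contributes $-2\Phi$. The decay of the weights contributes $-2\lambda\iint\theta_xw_yA^2\le-\lambda V$. For the rest we use the polynomial identity
$$A'^2-A^2+4AF=2AF-2A'(F-J)+2FJ-J^2$$
and integrate each term against $w_xw_yr_z$.

- By Lemma 6.1(c), both $A$ and $A-\int r_zF\,dz$ are positive semidefinite kernels in $(x,y)$. By the Schur product theorem, the first term contributes at most $2\Phi$.
- For fixed $z$, the kernel $A'$ is positive semidefinite by Lemma 6.1(c) applied after the jump. So is $F-J$, by Lemma 6.1(b). The second term therefore contributes at most 0.
- Apply the upper bound in Lemma 6.1(b) to the vector $(w_xA_{xz})_{x\in\mathcal A}$. This gives $\iint w_xw_yr_zFJ\,dx\,dy\le r_z^{-2}\int A_{xz}^3\,dx$, so the third term contributes at most $8\Psi$.
- The last term is nonpositive.

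Adding these contributions proves the first inequality.

*The bound for $\Psi$.* At active sites, Lemma 6.1(a) gives $0\le A,J\le4$ and $F^2\le AJ$, and we also have $J\le4A_{xz}A_{yz}$. With $\delta=J-2F$, it follows that $\delta\le A+2J$ and $\delta^2\le8AJ+2J^2$. Hence
$$A'^3-A^3+6A^2F=3A^2J+(3A+\delta)\delta^2\le C(A^2J+J^2).$$
Now $\iiint A_{xz}^2A_{yz}^2=V$, and $\iiint A_{xy}^2A_{xz}A_{yz}\le V$ by the AM–GM inequality. The decay of $\eta_x\eta_y$ contributes $-2\Psi$, and the second inequality follows.

*The bounds for $W$ and $R$.* A ring at $z$ lowers the martingale $r_x$ by $h=A_{xz}/r_z\le\min(2,2A_{xz})$. Therefore $\mathcal L(r_x-1)^2=\int r_zh^2\,dz\le2\theta_x$. Since $\int\theta_x\le4\Phi$, the third inequality follows. Similarly,
$$\mathcal L(r_x-1)^4\le\int r_z\big[8(r_x-1)^2h^2+3h^4\big]dz\le C(r_x-1)^2\theta_x+C\int A_{xz}^3\,dz .$$
Including the decay of $\eta_x$ and of $w_x$, we obtain
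$$\mathcal LR\le C\Psi+\int\Big[C(r_x-1)^2\theta_x-(r_x-1)^4+2\lambda(1-w_x)\theta_x-(1-w_x)^2\Big]dx .$$
The bracket is at most $(C^2/4+\lambda^2)\theta_x^2$, which proves the last inequality. ∎

*Proof (of Theorem 3.1).* For the upper bound, take $\lambda=5C_1+1$ and $U=\log(k/\Theta)$. Lemma 6.3 gives $\mathcal L(\Phi+5\Psi)\le-(V+\Psi)$. Initially $\Psi\le\Phi=\Theta$ and $W=R=0$. All rates are bounded, so Dynkin's formula gives
$$\sup_{u\le U}\mathbb E\Phi\le6\Theta,\qquad\mathbb E\int_0^U(V+\Psi)\,du\le6\Theta,\qquad\mathbb E\int_0^UW\,du\le48\,\Theta U .$$
Let $m$ be the expectation of the sum of $\eta_x$ over the sites frozen by time $U$. Freezing $x$ lowers $R$ by at least $\eta_x/16$, and $R\ge0$. Hence $m\le96C_2\Theta$.

We now apply Lemma 6.2. Its integral term is at most $48\Theta U$. The sites still active at time $U$ have $r_x\le2$, so they contribute at most $3e^{-U}k=3\Theta$. A frozen site has $r_x\le2$ when it is frozen. Afterwards $\eta_x$ is constant and $r_x$ is a martingale with $\log r_x\le U$, so the frozen sites contribute at most $(2U+1)m$. Altogether $D\le C\Theta(1+U)$.

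For the lower bound, freeze nothing and put $t=e^{-u}$. Let $A^0,\theta^0$ denote initial values, and let $Z_x=\sum_{y\in Y}A^0_{xy}$. We have
$$\mathbb E[r_x\mathbf 1_{y\in Y}]=\frac{\Pr(x\in S\setminus Y,\ y\in Y)}{t\rho_x}=(1-t)\rho_y(1-A^0_{xy}),$$
so $\operatorname{Cov}(r_x,Z_x)=-(1-t)\theta_x^0$. Negative correlation gives $\operatorname{Var}Z_x\le(1-t)\theta^0_x$. By Cauchy–Schwarz, $\operatorname{Var}r_x\ge(1-t)\theta_x^0$. Since $r_x\le1/t$, letting $U\to\infty$ in Lemma 6.2 yields
$$D\ge\int_0^\infty\sum_xt\rho_x\cdot\frac t2(1-t)\theta_x^0\,du=\Theta\int_0^1\frac{t(1-t)}2\,dt=\frac\Theta{12}.\qquad∎$$

### 6.2 Batches of Fixed Size

*Proof (of Theorem 3.2).* The upper bound follows from Theorem 3.1, since $D_k\le D$ by (2).

The law of $(x_1,x_2)$ has density $1+\psi$ with respect to $p^{\otimes2}$, where
$$\psi(x,y)=\frac1{k-1}\Big(1-\frac{k\,c_{xy}}{\rho_x\rho_y}\Big),\qquad\chi^2:=\sum_{x,y}p_xp_y\psi(x,y)^2=\frac{\Theta-1}{(k-1)^2}.$$
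Here we used $\sum_yc_{xy}=\rho_x$. Since $1+\psi\le2$, we get $\chi^2/4\le I(x_1;x_2)\le\chi^2$.

If $h$ has mean zero under $p$, then $\mathbb Eh(x_1)h(x_2)=-h^\top ch/(k(k-1))\le0$. So the centered variables $Z_{x,j}=\sum_{i\le j}\psi(x,x_i)$ satisfy
$$\sum_xp_x\,\mathbb EZ_{x,j}^2\le j\chi^2.\tag{5}$$
For $j\le k/2$, let $f_j(x)=\Pr(x_{j+1}=x\mid Y_j)/p_x$. By (P2), $f_j\le k/(k-j)\le2$. Also,
$$\sum_xp_x\,\mathbb E\big[(f_j(x)-1)Z_{x,j}\big]=j\,\mathbb E\psi(x_1,x_2)=j\chi^2 .$$
Cauchy–Schwarz and (5) give $\sum_xp_x\mathbb E(f_j(x)-1)^2\ge j\chi^2$, and hence $I(x_{j+1};Y_j)\ge j\chi^2/4$. Therefore
$$D_k=\sum_{j<k}I(x_{j+1};Y_j)\ge\frac{\chi^2}4\sum_{j\le k/2}j\ge\frac{\Theta-1}{32}.\qquad∎$$

### 6.3 Batches with Observation Noise

Let $S$ be the $k$-DPP of Theorem 3.3 and put $\beta=k/n$. Write $M_{xy}=v_x^\top v_y$, and let $M^Y_{xy}=v_x^\top(I+\sum_{z\in Y}v_zv_z^\top)^{-1}v_y$ be the posterior kernel after observing $Y$. For $x\notin Y$,
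$$\det(I+M_{Y\cup x})=(1+M^Y_{xx})\det(I+M_Y),\qquad M^{Y\cup x}\preceq M^Y\preceq(1+s)M^{Y\cup x}.\tag{6}$$
Exchanging one point thus changes the probability of a batch by a factor of at most $1+s$. Consequently, for $j<k$ and $x\notin Y_j$,
$$\frac1{(1+s)(n-j)}\le\Pr(x_{j+1}=x\mid Y_j)\le\frac{1+s}{n-j}.\tag{7}$$
Tensor powers preserve the order of positive semidefinite matrices. We will combine this with the identity $\sum_{x,y}M_{xy}^4=\langle \mathbf e,M^{\otimes4}\mathbf e\rangle$, where $\mathbf e=\sum_xe_x^{\otimes4}$.

**Lemma 6.4.** *For every integer $q\ge1$, we have $\mathbb E(M^S)^{\otimes q}\preceq\big(2(1+s)(1+qs)\bar M\big)^{\otimes q}$.*

*Proof.* First consider any independent random vectors $z_i$ with $|z_i|^2\le s$. Put $\alpha=1/(1+qs)$ and
$$\Sigma_i=\Big(I+\sum_{j\le i}z_jz_j^\top\Big)^{-1},\qquad\bar\Sigma_i=\Big(I+\alpha\sum_{j\le i}\mathbb Ez_jz_j^\top\Big)^{-1}.$$
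We claim that $\mathbb E\Sigma_i^{\otimes l}\preceq\bar\Sigma_i^{\otimes l}$ for all $l\le q$, and we argue by induction on $i$. For every vector $a$,
$$(\Sigma^{-1}+zz^\top)^{-1}\preceq(I-az^\top)\Sigma(I-az^\top)^\top+aa^\top,$$
with equality at $a=\Sigma z/(1+z^\top\Sigma z)$. This is the Joseph form of the Kalman update. Apply it to $\Sigma_{i-1}$ and $z_i$, using the vector $a$ that gives equality for $\bar\Sigma_{i-1}$. Expanding the tensor power and using the induction hypothesis in each term, we get
$$\mathbb E[\Sigma_i^{\otimes l}\mid z_i]\preceq\big((\bar\Sigma_{i-1}^{-1}+z_iz_i^\top)^{-1}\big)^{\otimes l}.$$

Let $z=\bar\Sigma_{i-1}^{1/2}z_i$, so that $|z|^2\le s$. Let $Q$ be the sum of the $l$ commuting operators that apply $zz^\top$ to one tensor factor. Then $Q\preceq qsI$, and
$$\big((I+zz^\top)^{-1}\big)^{\otimes l}\preceq(I+Q)^{-1}\preceq I-\alpha Q .$$
Since $1-\sum_jb_j\le\prod_j(1+b_j)^{-1}$ for $b_j\ge0$, we have $I-\alpha\mathbb EQ\preceq((I+\alpha\mathbb Ezz^\top)^{-1})^{\otimes l}$. Conjugating by $(\bar\Sigma_{i-1}^{1/2})^{\otimes l}$ proves the claim.

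Next, let $y_1,\dots,y_k$ be a uniform sample without replacement, and mark each $y_i$ independently with probability $1/(1+s)$. Given the past, a particular point is proposed and marked at step $j+1$ with probability at most $1/((1+s)(n-j))$. By (7), we can couple the two sequences so that $x_{j+1}=y_{j+1}$ whenever $y_{j+1}$ is marked and is not already in $Y_j$. Then $S$ contains the set $S_0$ of marked points, and so $M^S\preceq M^{S_0}$.

A uniform $k$-subset can also be generated by splitting the candidates at random into $k$ nonempty blocks of size at most $2n/k$ and taking one uniform point from each. Given the blocks, $\sum_{x\in S_0}v_xv_x^\top=\sum_iz_iz_i^\top$ with independent $z_i$ satisfying
$$\sum_i\mathbb Ez_iz_i^\top\succeq\frac{\beta}{2(1+s)}\sum_xv_xv_x^\top .$$
Thus $\bar\Sigma_k\preceq2(1+s)(1+qs)(I+\beta\sum_xv_xv_x^\top)^{-1}$. The lemma follows from the claim, since $\bar M_{xy}=v_x^\top(I+\beta\sum_zv_zv_z^\top)^{-1}v_y$. ∎

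*Proof (of Theorem 3.3).* We begin with the upper bound. Put $Y=Y_{k-1}$ and $Y'=Y_{k-2}$. By exchangeability, $D_k\le k\,I(x_k;Y)$.

Given $Y$, the law of $x_k$ is proportional to $\ell_x=(1+M^Y_{xx})\mathbf 1_{x\notin Y}$, and $\sum_x\ell_x\ge n/2$. Compare it with the fixed law proportional to $m_x=1+\mathbb EM^Y_{xx}$. The divergence between the two is at most $\sum_xm_x\varphi(\ell_x/m_x)/\sum_x\ell_x$, so
$$I(x_k;Y)\le\frac2n\,\mathbb E\sum_x(\ell_x-m_x)^2\le\frac2n\Big[\sum_x\operatorname{Var}M^Y_{xx}+k(1+s)^2\Big].$$
Adding $y$ to $Y'$ lowers $M^{Y'}_{xx}$ by at most $(M^{Y'}_{xy})^2$. By (P4) and (7), followed by (6) and Lemma 6.4 with $q=4$,
$$\sum_x\operatorname{Var}M^Y_{xx}\le\frac{2(1+s)k}n\,\mathbb E\sum_{x,y}(M^{Y'}_{xy})^4\le\frac{C_sk}n\sum_{x,y}\bar M_{xy}^4 .$$
This proves the upper bound.

For the lower bound, apply (P5) to $I+M$. Put $\pi_i=\Pr(i\in\mathcal I)$ and $K=\sum_i\pi_iu_iu_i^\top$, so that $K_{xx}=\rho_x$. The set $\mathcal I$ is itself a $k$-DPP, hence negatively correlated. For $x\ne y$, Cauchy–Binet gives
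$$\Pr(x,y\in S)=\sum_{i<l}\Pr(i,l\in\mathcal I)\big(u_i(x)u_l(y)-u_l(x)u_i(y)\big)^2\le\rho_x\rho_y-K_{xy}^2 .$$
Thus $c\ge K\circ K$ entrywise, where $\circ$ is the entrywise product. In the inner product with weights $1/(\rho_x\rho_y)$,
$$\Theta-1=\|c-\rho\rho^\top\!/k\|^2\ge2\langle c-\rho\rho^\top\!/k,\,K\circ K\rangle-\|K\circ K\|^2\ge\|K\circ K\|^2-\frac2k\operatorname{tr}K^2 .$$

It remains to compare $K$ with $\bar M$. Let $E_j$ be the elementary symmetric polynomials of the eigenvalues other than $\lambda_i$. Then $\pi_i/(1-\pi_i)=\lambda_iE_{k-1}/E_k$. The ratio $kE_k/E_{k-1}$ is an average of sums of $n-k$ eigenvalues, so it lies between $n/2$ and $(1+s)n$. It follows that
$$\frac\beta{1+s}\bar M\preceq K\preceq2\beta(I+\bar M).$$
Since $\beta\bar M\preceq I$, this gives $\operatorname{tr}K^2\le8k(\beta+\bar\tau)$. By (7), $\rho_x\le(1+s)\beta$. Hence
$$\Theta-1\ge(1+s)^{-6}\,\Xi-16(\beta+\bar\tau),\tag{8}$$
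and Theorem 3.2 gives the lower bound.

Finally, consider the statistic $Z=\sum_{i<j}\psi(x_i,x_j)$. Under $p^{\otimes k}$ it has mean 0 and variance $\binom k2\chi^2$. Under the DPP it has mean $\binom k2\chi^2$. By (7), the conditional law of $x_k$ is at most $2(1+s)^2p$, so (P4) and (5) bound its variance by $C_sk^2\chi^2$. If $\Xi\to\infty$, then $k^2\chi^2\to\infty$ by (8), since $\bar\tau\le s$. Chebyshev's inequality then shows that the total variation distance tends to 1. ∎

### 6.4 DPP Sampling and Random Search

*Proof (of Theorem 3.4).* Let $\omega_t$ be $\sigma^{-2}$ times the largest posterior variance after round $t$. Condition on the history up to the DPP step of round $t$, and put $Y=Y_{k-1}$. Let $\bar a$ and $a^*$ be the mean and the maximum of $M^Y_{xx}$ over $\mathcal R_t\setminus Y$.

Given $Y$, the point $x_k$ has density $(1+M^Y_{xx})/(1+\bar a)$ with respect to the uniform law on $\mathcal R_t\setminus Y$. Bounding relative entropy by $\chi^2$-divergence, its divergence from that law is at most
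$$\frac{a^*\bar a}{(1+\bar a)^2}\le a^*\log(1+\bar a)\le a^*\,\mathbb E\big[\log(1+M^Y_{x_kx_k})\mid Y\big].$$
The last step is Jensen's inequality for $r\log r$. By (6), $a^*\le(1+s)\omega_t$.

Now apply (P4) to the uniform $k$-subset, with $f$ the density of the DPP. Using exchangeability and then (6), we obtain
$$\mathrm{KL}(S\,\|\,\mathrm{uniform})\le(1+s)\,\mathbb E\Big[\omega_t\sum_{x\in S}\log(1+M_{xx}^{S\setminus x})\Big]\le(1+s)\,\mathbb E\big[\omega_t\log\det(I+M_S)\big].$$
All other steps of the two algorithms have the same conditional laws. We have $\omega_t\le\omega_1$, and the log-determinants sum to at most $2\gamma_{TB}$ on every run. By the chain rule, the total divergence is at most $2(1+s)\gamma_{TB}\,\mathbb E\omega_1$.

The matrix $M$ used in round 1 is dominated by the prior one, and $M\mapsto\bar M$ is monotone. Lemma 6.4 with $q=\lceil\log|\mathcal X|\rceil$ therefore gives
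$$\mathbb E\omega_1\le\Big(\sum_x\mathbb E(M^S_{xx})^q\Big)^{1/q}\le2e(1+s)(1+qs)\,\tau_* .\qquad∎$$

### 6.5 Matérn and RBF Kernels

Implicit constants in this subsection may depend on $d$, the kernel and $\sigma$.

*Proof (of Corollary 4.1).* By symmetry $p$ is uniform, so the divergence in question is $D_k$. The eigenvalues of $M/n$ are the aliased Fourier coefficients. For $\omega$ in the centered fundamental domain, these still satisfy $m_\omega\asymp(1+|\omega|)^{-2\nu-d}$. Hence
$$\bar M_{xy}=\sum_\omega b_\omega e^{2\pi i\omega\cdot(x-y)},\qquad b_\omega=\frac{m_\omega}{1+km_\omega}\le\frac1k .$$
Put $h=k^{1/(2\nu+d)}$. Then $b_\omega\asymp1/k$ for $|\omega|\le h$, and $\bar\tau=\|b\|_1\asymp h^d/k\to0$.

By Parseval's identity, $\Xi=k^2\|b*b\|_2^2$. Young's inequality gives $\Xi\le k^2\|b\|_1^2\|b\|_2^2\le k\bar\tau^3$. In the other direction, $(b*b)_\omega\gtrsim h^d/k^2$ for $|\omega|\le h/2$. Therefore
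$$\Xi\asymp h^{3d}/k^2=k^{(d-4\nu)/(2\nu+d)},$$
and all the claims follow from Theorem 3.3. ∎

*Proof (of Corollary 4.2).* We may assume that $B$ is large. Let $\|f\|_{\mathcal H}$ be the RKHS norm, and let $\|f\|_n^2$ be the mean of $f^2$ over the grid. Then
$$\bar M_{xx}=\sup\big\{f(x)^2:\ \sigma^2\|f\|_{\mathcal H}^2+k\|f\|_n^2\le1\big\}.$$
The reproducing property gives $|\partial^\alpha f|\le a^{|\alpha|}\sqrt{\alpha!}\,\|f\|_{\mathcal H}$, with $a$ depending on the length scales. So $f$ is within $\|f\|_{\mathcal H}/k$ of a Taylor polynomial $P$ of degree $q=O(\log k)$, uniformly on the cube.

By Markov's inequality for polynomials, $|P|\ge\|P\|_\infty/2$ on a subcube of side $1/(4dq^2)$. As $|\mathcal X|\ge2B$, this subcube contains a fraction $\gtrsim q^{-2d}$ of the grid. Thus
$$\|f\|_\infty^2\lesssim q^{2d}\big(\|f\|_n^2+\|f\|_{\mathcal H}^2/k^2\big),$$
which gives $\tau_*\lesssim(\log B)^{2d}/B$. The result follows from Theorem 3.4, Pinsker's inequality and the bound $\gamma_N=O((\log N)^{d+1})$ of [3]. ∎
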